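# A Sharp Threshold on the Number of Generic Sensor Channels for Safe End-to-End Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** An end-to-end controller sees only the current sensor reading, so it applies the same input at all states that look alike. We ask how many channels a generic sensor needs before such a controller can make the closed loop point strictly into a given compact safe set. For analytic control-affine systems with a strict analytic barrier function and a closed convex semialgebraic input set, we determine the exact threshold. At or above it, a randomly perturbed sensor works almost surely. Below it, a random sensor fails with probability tending to one as its correlation length shrinks. For nondegenerate smooth systems with $n$ states and $m$ unconstrained inputs, the threshold is $n+\lceil (n-m)/(q-1)\rceil$, where $q$ is the least number of boundary states with no common strictly safe input. For $q=2$ this is $2n-m$. In the same setting, cloning a robust expert in the uniform norm attains the threshold. Least-squares cloning of an expert fixed in advance needs $2n-1$ channels in the limit of small sensor noise.

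## I. Introduction

Imitation learning (IL) often transfers behavior from an expert that knows the state to a controller that receives only an image. Different states can produce the same reading, which is called *aliasing*. Aliasing on a set of measure zero is invisible to an average loss, but a wrong input at one boundary state destroys forward invariance.

Control barrier functions (CBFs) reduce forward invariance to an inequality on the input [2]. Under imperfect sensing, this inequality is usually enforced through a state estimate with bounded error [3], [4] or through an observer [5]. Recent work studies when a certificate transfers through a given lossy encoder [6] and how to distill a privileged CBF into an image-based filter [7].

In the context of IL, Cosner, Yue, and Ames [1] proved that a Lipschitz end-to-end controller which fits a robust expert on the boundary of the safe set is input-to-state safe. The inflation of the safe set depends on the largest fitting error. Their sensor is an arbitrary locally Lipschitz map $c:\mathbb R^n\to\mathbb R^k$, and the existence of a good fit is a hypothesis. This raises the question of how large $k$ must be for a safe end-to-end controller to exist at all.

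A sensor designed for the task needs at most $m$ channels, since it can report the expert's input. A camera is not designed in this way, so we consider generic sensors. The best sufficient count we know of comes from embedding theory [8], [9]: the boundary has dimension $n-1$, so $2n-1$ generic channels identify every boundary state. About half as many identify almost every state [10], but invariance allows no exceptional states.

This paper determines the exact count. Theorem 1 gives it for analytic systems, with no nondegeneracy assumption. Theorem 2 evaluates it for nondegenerate smooth systems. With unconstrained inputs it is at most $2n-m$, so every input beyond the first saves a channel. With compact input sets it can return to $2n-1$. Theorems 3 and 4 show that the saving depends on the loss. The uniform error, used for certification in [1], attains it. The squared error, used for training in [1], loses it in the population limit with small sensor noise.

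Our lower bounds concern random sensors and open sets of sensors, static controllers, and superlevel sets of the given barrier. They do not rule out other invariant sets or controllers with memory.

## II. Problem Setup

We consider the system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathcal U\subseteq\mathbb R^m,$$
where $f$ and $g$ are smooth ($C^\infty$) and $\mathcal U$ is closed and convex.

### A. Safety and End-to-End Control

Let $\mathcal C=\{h\ge0\}$ be nonempty and compact, where $h$ is smooth and has $0$ as a regular value. Write
$$\Sigma=\partial\mathcal C,\qquad a=L_fh,\qquad b=(L_gh)^\top,\qquad \dot h(x,u)=a(x)+b(x)^\top u .$$
Throughout, $h$ is a *strict* CBF: each $x\in\Sigma$ has an input $u\in\mathcal U$ with $\dot h(x,u)>0$.

**Definition 1 (Admissible Sensor).** A *sensor* with $k\ge1$ channels is a continuous map $c:\mathbb R^n\to\mathbb R^k$. A continuous controller $\kappa:\mathbb R^k\to\mathcal U$ is *strictly safe* if
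$$\dot h(x,\kappa(c(x)))>0\qquad\text{for all }x\in\Sigma. \tag{1}$$
The sensor is *admissible* if it has a strictly safe controller.

Condition (1) makes $\mathcal C$ forward invariant, and it survives small measurement errors and disturbances. If instead $\dot h<0$ at some point of $\Sigma$, every solution from that point leaves $\mathcal C$.

### B. Random Sensors

**Definition 2 (Texture).** A *texture* is a stationary random $C^1$ map $G:\mathbb R^n\to\mathbb R^k$ with the following properties.

- **(T1)** For distinct points $z_1,\dots,z_j$, the vector $(G(z_i)-G(z_1))_{i=2}^j$ has a bounded density, with a bound that is locally uniform in the points.
- **(T2)** Restrictions of $G$ to sets at mutual distance greater than $1$ are jointly independent.
- **(T3)** The restriction of $G$ to the closed unit ball $B$ lies in each nonempty open subset of $C^1(B,\mathbb R^k)$ with positive probability.

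The associated sensor with correlation length $\ell$ is $c_\ell(x)=G(x/\ell)$.

For an example, convolve $k$ independent Gaussian white noises with a nonzero smooth kernel supported in a ball of radius $1/2$. Property (T2) is immediate, and (T1) holds because translates of the kernel are linearly independent. For (T3), the support of a centered Gaussian measure is the closure of its Cameron–Martin space. That space is dense in $C^1(B,\mathbb R^k)$, because two nonzero compactly supported distributions have nonzero convolution.

**Definition 3 (Channel Threshold).** An integer $k^*$ is the *channel threshold* if the following hold for every $k\ge1$ and every texture with $k$ channels.

1. If $k\ge k^*$, then $c_0+\varepsilon c_\ell$ is almost surely admissible, for every locally Lipschitz sensor $c_0$ and all $\varepsilon,\ell>0$.
2. If $k<k^*$, then $\Pr(c_\ell\text{ is admissible})\to0$ as $\ell\to0$, and the inadmissible sensors contain a nonempty open set.

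Openness refers to locally uniform convergence. In particular, admissible sensors are dense exactly when $k\ge k^*$.

## III. Sensor Aliasing

We say that $c$ *aliases* a set if it is constant on that set. In this section we first identify the sets that must not be aliased. We then determine which families of sets a random sensor avoids.

### A. Conflicts

For a nonempty compact set $X$, let
$$v(X)=\sup_{u\in\mathcal U}\min_{x\in X}\dot h(x,u).$$
The convex hull of $\{(a(x),b(x)):x\in X\}$ is compact. The minimax theorem [11] therefore gives
$$v(X)=\min_{\lambda}\ \sup_{u\in\mathcal U}\sum_i\lambda_i\dot h(x_i,u), \tag{2}$$
where $\lambda$ ranges over finitely supported probability weights on $X$. For $\mathcal U=\mathbb R^m$ this reads
$$v(X)=\min\Big\{\sum_i\lambda_ia(x_i):\ \sum_i\lambda_ib(x_i)=0\Big\}, \tag{3}$$
with $\min\emptyset=+\infty$.

**Definition 4 (Conflict).** A finite set $X\subset\Sigma$ is a *conflict* if $v(X)\le0$. It is *strong* if $v(X)<0$, and *minimal* if no proper subset is a conflict.

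A minimal conflict has at least two points because $h$ is strict. It has at most $m+1$ points by Helly's theorem, applied to the convex sets $\{u\in\mathcal U:\dot h(x,u)>0\}$.

The next criterion uses the partition-of-unity argument of Artstein [12]. See [13] for output feedback stabilization along these lines.

**Proposition 1.** *A sensor is admissible if and only if it aliases no minimal conflict. In that case it has a smooth strictly safe controller.*

*Proof.* Necessity follows from (1). Conversely, fix $y\in c(\Sigma)$ and let $X_y=\Sigma\cap c^{-1}(y)$. If $v(X_y)\le0$, the support of a minimizer in (2) is a conflict, and it contains an aliased minimal conflict. Hence some $u_y\in\mathcal U$ satisfies $\dot h(\cdot,u_y)>0$ on $X_y$. For $y\notin c(\Sigma)$, take any $u_y\in\mathcal U$.

The compact set $c(\{x\in\Sigma:\dot h(x,u_y)\le0\})$ misses $y$, so the complements of these sets form an open cover of $\mathbb R^k$. Combine the constants $u_y$ with a smooth partition of unity subordinate to this cover. Since $\mathcal U$ is convex and $\dot h$ is affine in $u$, the result satisfies (1). ∎

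If there are no conflicts, applying Proposition 1 to a constant sensor gives a strictly safe constant input. We assume from now on that conflicts exist, and write $q\in\{2,\dots,m+1\}$ for the smallest size of a conflict.

### B. Aliasing Properties of Textures

The first lemma is a standard covering argument of the kind used in [9] and in Bulinskaya's lemma [14].

**Lemma 1.** *Let $\Gamma\subset\Sigma^j$ be a set of tuples of distinct points, with Hausdorff dimension less than $k(j-1)$. For locally Lipschitz $c_0$ and $\varepsilon,\ell>0$, the sensor $c=c_0+\varepsilon c_\ell$ almost surely aliases no tuple of $\Gamma$.*

*Proof.* By taking countable unions, we may assume that $\Gamma$ lies in a compact set of tuples of distinct points, and work on the event that $c$ is $\Lambda$-Lipschitz on $\Sigma$. Cover $\Gamma$ by balls centered in $\Gamma$, with radii $r_t$ such that $\sum_t r_t^{k(j-1)}<\eta$.

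If a tuple of $\Gamma$ in the $t$-th ball is aliased, then the center $(x_1,\dots,x_j)$ satisfies $|c(x_i)-c(x_1)|\le2\Lambda r_t$ for all $i$. By (T1), this has probability at most $Kr_t^{k(j-1)}$, with $K$ independent of the cover. Sum over $t$ and let $\eta\to0$. ∎

Large dimension alone does not force aliasing, because some points of the tuple may have little freedom to move. The relevant quantity takes all subtuples into account.

**Definition 5 (Width).** A *family* is a smooth map $\xi=(\xi_1,\dots,\xi_j)$ from an open subset of some $\mathbb R^d$ to $\Sigma^j$, where $j\ge2$ and the points $\xi_i(s)$ are distinct for each $s$. With $\xi_I=(\xi_i)_{i\in I}$, its *width* at $s$ is
$$w(\xi,s)=\min_{|I|\ge2}\frac{\operatorname{rank}D\xi_I(s)}{|I|-1}.$$

**Lemma 2.** *Suppose that $w(\xi,s_0)\ge k$, and let $D_i=D\xi_i(s_0)$. There are matrices $A_1,\dots,A_j\in\mathbb R^{k\times n}$ such that*
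$$L:\mathbb R^d\to\mathbb R^{k(j-1)},\qquad Ls=(A_iD_is-A_1D_1s)_{i=2}^j \tag{4}$$
*is surjective.*

*Proof.* Rado's theorem [15] states that finitely many subspaces have linearly independent representatives if, for every $r$, any $r$ of them span a space of dimension at least $r$. Apply it to
$$W_{i,\alpha}=\operatorname{span}(e_\alpha)\oplus\operatorname{range}D_i^\top\subset\mathbb R^k\oplus\mathbb R^d,\qquad i\le j,\ \alpha\le k.$$
Let $S$ be a nonempty set of pairs $(i,\alpha)$, with coordinate projections $I$ and $J$. The corresponding subspaces span a space of dimension
$$|J|+\operatorname{rank}D\xi_I(s_0)\ \ge\ |J|+k(|I|-1)\ \ge\ |I||J|\ \ge\ |S|.$$
So independent representatives exist. After a small perturbation and a rescaling, they have the form $(e_\alpha,D_i^\top A_i^\top e_\alpha)$ for some matrices $A_i$. These are the rows of the map $(y,s)\mapsto(y+A_iD_is)_{i=1}^j$, which is therefore surjective. Taking differences proves the claim. ∎

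The next proof repeats a local event of positive probability at many separated places, as in the barrier method of Nazarov and Sodin [16].

**Lemma 3.** *Suppose that (4) is surjective.*

1. *Every sensor in some nonempty open set aliases a tuple of $\xi$.*
2. *If every $D_i$ is nonzero, then for each $\eta>0$ there is $\beta>0$ such that the following holds for small $\ell$. With probability at least $1-e^{-\beta/\ell}$, the sensor $c_\ell$ aliases a tuple $\xi(s')$ with $|s'-s_0|<\eta$ and $\|\ell Dc_\ell(\xi_i(s'))-A_i\|<\eta$ for all $i$.*
3. *In all cases, $c_\ell$ aliases a tuple of $\xi$ with probability tending to one as $\ell\to0$.*

*Proof.* Let $P$ be a right inverse of $L$. Choose $\varrho>0$ such that $|D_iP\zeta|\le1/2$ for all $i$ and $|\zeta|\le\varrho$. Decrease $\eta$ so that $2\sqrt j\,\eta\le\varrho/2$. As $(s,\ell)\to(s_0,0)$,
$$z_i(\zeta):=\frac{\xi_i(s+\ell P\zeta)-\xi_i(s)}{\ell}\longrightarrow D_iP\zeta \tag{5}$$
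uniformly on $|\zeta|\le\varrho$. Suppose that a sensor $c$ satisfies, for some $y\in\mathbb R^k$,
$$|c(\xi_i(s)+\ell z)-y-A_iz|<\eta\qquad\text{for all }i\text{ and }|z|\le1. \tag{6}$$
Define
$$\Psi(\zeta)=\big(c(\xi_i(s+\ell P\zeta))-c(\xi_1(s+\ell P\zeta))\big)_{i=2}^j .$$
For $s$ in a fixed small neighborhood of $s_0$ and all small $\ell$, (5) and (6) give $|\Psi(\zeta)-\zeta|\le\varrho$ on $|\zeta|\le\varrho$. By Brouwer's theorem, $\zeta\mapsto\zeta-\Psi(\zeta)$ has a fixed point. At that point $c$ aliases $\xi(s+\ell P\zeta)$. With $s=s_0$, $y=0$ and $\ell$ fixed and small, (6) defines a nonempty open set of sensors. This proves part 1.

For part 2, choose $e\in\mathbb R^d$ with $|D_ie|\ge8$ for all $i$. Put $s_t=s_0+t\ell e$ for $1\le t\le N=\lfloor\beta_0/\ell\rfloor$, where $\beta_0>0$ is a small constant. For small $\ell$, the points $\xi_i(s_t)/\ell$ are at mutual distance at least $4$. Let $E_t$ be the event that, for every $i$, the map $z\mapsto G(\xi_i(s_t)/\ell+z)-A_iz$ has norm less than $\eta$ in $C^1(B)$.

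By stationarity, (T2), and (T3), these events are independent and have a common probability $p>0$ that does not depend on $\ell$. Each implies (6) at $s_t$ with $y=0$, together with the derivative bound. All of them fail with probability $(1-p)^N$, which proves part 2.

For part 3, surjectivity of $L$ allows at most one $D_i$ to vanish, say $D_{i_0}$. If $\xi_{i_0}$ is not constant near $s_0$, move $s_0$ slightly and apply part 2. Otherwise $z_{i_0}=0$, so (6) is needed for this index only at $z=0$. Condition on $y=c_\ell(\xi_{i_0}(s_0))$ and run the same trials for the other indices, with target maps $y+A_iz$. By (T2) they are conditionally independent, and by (T3) their success probability $p(y)$ is positive. The law of $y$ does not depend on $\ell$. Hence $\mathbb E(1-p(y))^N\to0$ by dominated convergence. ∎

## IV. Main Results

### A. The Channel Threshold

**Theorem 1.** *Let $f,g,h$ be real analytic and let $\mathcal U$ be semialgebraic. Then the channel threshold exists and equals*
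$$k^*=1+\max_{\xi,s}\lfloor w(\xi,s)\rfloor\ \le\ 2n-1, \tag{7}$$
*where $\xi$ ranges over the families whose tuples are minimal conflicts.*

*Proof.* Taking $|I|=2$ shows that $w\le2n-2$, so the maximum exists. If $k<k^*$, some family of minimal conflicts has width at least $k$ at some point. Lemmas 2 and 3 and Proposition 1 then give part 2 of Definition 3.

Now let $k\ge k^*$. Whether $x_1,\dots,x_j$ form a minimal conflict is a semialgebraic condition on the values $(a(x_i),b(x_i))$, by the Tarski–Seidenberg theorem. The set of these tuples is therefore semianalytic, and so is a countable union of analytic submanifolds [17]. Thus countably many families of minimal conflicts cover all minimal conflicts.

Fix one such family $\xi$. Since $w(\xi,s)<k$ for every $s$, its domain is covered by the sets
$$V_I=\{s:\operatorname{rank}D\xi_I(s)\le k(|I|-1)-1\},\qquad |I|\ge2.$$
By the Sard–Federer theorem [18, 3.4.3], a smooth map sends the set where its rank is at most $r$ to a set of Hausdorff dimension at most $r$. Lemma 1 therefore applies to each $\xi_I(V_I)$. Almost surely, every tuple of $\xi$ has a subtuple that is not aliased. A countable union and Proposition 1 complete the proof. ∎

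We next compute the threshold for smooth systems. Where $b\ne0$, let $\nu=b/|b|$ be the input direction that increases $h$ fastest. We call the barrier *regular* if $\nu:\Sigma\cap\{b\neq0\}\to S^{m-1}$ is a submersion. This holds, for example, if $g$ is constant of rank $m$ and $\Sigma$ has nowhere vanishing Gauss curvature.

**Theorem 2.** *Let $f,g,h$ be smooth.*

*(a) Suppose that $\mathcal U=\mathbb R^m$ and that the barrier is regular. Suppose also that some conflict of size $q$ is strong, or that $a=0$ on $\Sigma$. Then the channel threshold is*
$$k^*=n+\Big\lceil\frac{n-m}{q-1}\Big\rceil. \tag{8}$$

*(b) Suppose that $\mathcal U$ is compact and that some conflict of size $q$ is strong. Then the channel threshold is*
$$k^*=n+\Big\lfloor\frac{n-1}{q-1}\Big\rfloor. \tag{9}$$

*(c) In either case, suppose that some conflict of size $q$ is strong and that $k<k^*$. There are $\gamma_0,\beta>0$ such that the following holds for small $\ell$ with probability at least $1-e^{-\beta/\ell}$. No continuous controller using $c_\ell$ makes any of the sets $\{h\ge-\gamma\}$, $0\le\gamma\le\gamma_0$, forward invariant.*

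*Proof.* (a) Let $x_1,\dots,x_j$ be a minimal conflict. No $b(x_i)$ vanishes, since every input is strictly safe at such a point. In particular, regularity gives $m\le n$.

By minimality, every minimizer in (3) has all its weights positive. It follows that the vectors $b(x_i)$ have rank exactly $j-1$. Otherwise the feasible polytope in (3) would have positive dimension, and a minimizing vertex would have a zero weight.

Let $P_j\subset(S^{m-1})^j$ consist of the tuples of rank $j-1$ that satisfy a linear relation with positive coefficients. Any $j-1$ entries of such a tuple are independent and can be varied freely. The remaining entry ranges over an open subset of the unit sphere in their span. Thus $P_j$ is a submanifold of codimension $m-j+1$, and its projection to any $j-1$ factors is a submersion.

By regularity, the set
$$Q_j=\{(x_1,\dots,x_j)\in\Sigma^j:(\nu(x_1),\dots,\nu(x_j))\in P_j\}$$
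has the same two properties. Its tuples have distinct entries, it contains all minimal conflicts of size $j$, and
$$\dim Q_j=j(n-1)-(m-j+1)=jn-m-1. \tag{10}$$

If $k$ is at least the value in (8), then $(j-1)(k-n)\ge n-m$ for all $j\ge q$. This is the inequality $\dim Q_j<k(j-1)$. Lemma 1 and Proposition 1 give almost sure admissibility.

If $k$ is smaller, then $k(q-1)\le\dim Q_q\le q(n-1)$. A nonempty open subset of $Q_q$ consists of conflicts. When $a=0$ on $\Sigma$, this follows directly from (3). Near a strong conflict, it follows because the normalized positive relation depends continuously on the tuple. Let $\xi$ be a local parametrization of this open set. The full tuple has rank $\dim Q_q\ge k(q-1)$. A proper subset $I$ with $|I|\ge2$ has
$$\frac{\operatorname{rank}D\xi_I}{|I|-1}=\frac{|I|(n-1)}{|I|-1}\ge\frac{q(n-1)}{q-1}\ge k. \tag{11}$$
So $\xi$ has width at least $k$, and Lemmas 2 and 3 apply.

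(b) The value in (9) is the least integer $k$ with $k(q-1)>q(n-1)$. For every $k$ at least this large and every $j\ge q$, we have $\dim\Sigma^j<k(j-1)$, so Lemma 1 applies. For the converse, compactness of $\mathcal U$ makes $v$ continuous on tuples. Strong conflicts therefore contain an open subset of $\Sigma^q$. For smaller $k$, a local parametrization of that subset satisfies (11) for every $I$ with $|I|\ge2$, and Lemmas 2 and 3 apply.

(c) The family used above extends smoothly to $\xi(s,\gamma)$, with $h(\xi_i(s,\gamma))=-\gamma$ and $v(\xi(s,\gamma))<0$ for $(s,\gamma)$ near $(s_0,0)$. In case (a), keep each $\nu(\xi_i)$ fixed as $\gamma$ varies, which is possible because $(h,\nu)$ is a submersion. In case (b), use $\nabla h\ne0$. Every $D_i$ has rank $n-1$, and this is positive because $k(q-1)\le q(n-1)$.

Take a grid in $[0,\gamma_0]$ with spacing $\theta\ell$. At each grid point $\gamma_*$, run the trials of Lemma 3 with centers $\xi_i(s_t,\gamma_*)$. For $|\gamma-\gamma_*|\le\theta\ell$, replace (5) by
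$$\frac{\xi_i(s_t+\ell P\zeta,\gamma)-\xi_i(s_t,\gamma_*)}{\ell}.$$
This is uniformly as close to $D_iP\zeta$ as required once $\theta,\gamma_0,\beta_0,\ell$ are small. One successful trial therefore gives an aliased tuple with $v<0$ on each of these levels.

The probability that some grid point has no successful trial is $O(\ell^{-1})(1-p)^{\lfloor\beta_0/\ell\rfloor}$, which is at most $e^{-\beta/\ell}$ for suitable $\beta>0$ and small $\ell$. On an aliased tuple with $v<0$, every controller has $\dot h<0$ at one of the points. ∎

Part (c) shows that, below the threshold, even the inflated sets used in input-to-state safety [1], [19] cannot be made invariant unless the inflation exceeds a fixed amount.

**Remark 1.** When a strong conflicting pair exists, (8) gives $2n-m$ and (9) gives $2n-1$. The saved channels are therefore paid for with input size. For $2n-m\le k\le2n-2$, a strictly safe controller exists almost surely, but the input bound it needs tends to infinity in probability as $\ell\to0$.

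Formula (8) also holds for generic dynamics, even when the barrier is not regular everywhere.

**Corollary 1.** *Let $\mathcal U=\mathbb R^m$ with $m\le n$, and let $e$ be a smooth vector field with $L_eh=1$ on $\Sigma$. Replace $(f,g)$ by $(f+te,\ g+ep^\top)$, where $t\in\mathbb R$ and $p:\mathbb R^n\to\mathbb R^m$ is a polynomial of degree at most $2m+1$. For almost every $(t,p)$ such that $h$ is strict and conflicts exist, the threshold is (8), with $q$ computed for the perturbed system.*

*Proof.* The proof of Theorem 2(a) needs only the dimension count (10) and one strong conflict of size $q$ at whose points $\nu$ is a submersion. The perturbation changes $(a,b)$ to $(a+t,b+p)$ on $\Sigma$.

Polynomials of the stated degree realize arbitrary first jets at $m+1$ distinct points. Parametric transversality therefore gives (10) for almost every $p$. The first jets at which $\nu$ is not a submersion form a finite union of manifolds of positive codimension, for each fixed nonzero value of $b$. So the same argument shows that the tuples with $\nu$ a submersion at every entry are dense in $Q_j$.

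Fix such a $p$, and let $v_j=\inf_{|X|\le j}v(X)$ at $t=0$, with $X\subset\Sigma$. Changing $t$ adds $t$ to $v$. Unless $t=-v_j$ for some $j\le m+1$, a conflict of smallest size can therefore be chosen strong. Strong conflicts are open in $Q_q$, so they meet the dense set above. ∎

### B. Attaining the Threshold by Imitation

From now on $\mathcal U=\mathbb R^m$. Given a Lipschitz nominal controller $\pi_{\rm nom}$ and $R>0$, consider the robust CBF expert of the type introduced by Jankovic [20]:
$$\pi_R(x)=\operatorname*{argmin}_u\big\{|u-\pi_{\rm nom}(x)|^2:\ \dot h(x,u)\ge R|b(x)|\big\},\qquad x\in\Sigma.$$
It equals $\pi_{\rm nom}$ near the zeros of $b$. Elsewhere,
$$\pi_R=\pi_{\rm nom}+s\nu,\qquad s=\max\{0,\ R-\dot h(x,\pi_{\rm nom})/|b|\}.$$
Thus $\pi_R$ is Lipschitz on $\Sigma$. Its formula does not involve the sensor.

**Theorem 3.** *For every sensor $c$, any continuous $\kappa$ with*
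$$\max_{x\in\Sigma}|\kappa(c(x))-\pi_R(x)|<R \tag{12}$$
*is strictly safe. If $c$ is admissible, then a smooth $\kappa$ satisfies (12) for all sufficiently large $R$.*

*Proof.* Where $b\neq0$, (12) gives $\dot h(x,\kappa(c(x)))>\dot h(x,\pi_R)-R|b|\ge0$. Where $b=0$, every input is strictly safe.

Conversely, let $\kappa$ be smooth and strictly safe, and put $d=\kappa\circ c-\pi_{\rm nom}$. By compactness there are $M,\tau>0$ with $|d|\le M$ and $\dot h(x,\kappa(c(x)))\ge\tau|b(x)|$ on $\Sigma$. Where $\pi_R=\pi_{\rm nom}$, the error is at most $M$. Elsewhere these two bounds give
$$-M\le s-\nu^\top d\le R-\tau .$$
For $R\ge M+\tau$, the squared error is thus at most $M^2+(R-\tau)^2$. This is less than $R^2$ for large $R$. ∎

**Remark 2.** Condition (12) can be checked from finite data as in [1]. Suppose the samples form an $r$-net of $\Sigma$, the largest training error is $M_e$, and $\kappa\circ c-\pi_R$ is $\mathfrak L$-Lipschitz on $\Sigma$. Then $M_e+\mathfrak Lr<R$ suffices. For every admissible Lipschitz sensor, this test can be met with $R$ large and $r$ small. The error $M_e$ need not be small.

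We now turn to least squares. Fix a continuous expert $\pi$ with $\dot h(x,\pi(x))>0$ on $\Sigma$. Sample $x\in\Sigma$ from a positive continuous density $\mu$, and add noise $\sigma Z$ to the reading, with $Z$ standard Gaussian. The continuous minimizer of $\mathbb E|\kappa(c(x)+\sigma Z)-\pi(x)|^2$ is
$$\kappa_\sigma(y)=\frac{\int_\Sigma\pi(x)\,e^{-|y-c(x)|^2/2\sigma^2}\mu(x)\,dx}{\int_\Sigma e^{-|y-c(x)|^2/2\sigma^2}\mu(x)\,dx}. \tag{13}$$

**Theorem 4.** *Assume the hypotheses of Theorem 2(a). Fix $\pi$ and $\mu$, and let $c=c_\ell$.*

1. *If $k\ge2n-1$, then almost surely $\kappa_\sigma$ is strictly safe for all sufficiently small $\sigma$.*
2. *If $n\le k\le2n-2$, then with probability tending to one as $\ell\to0$, the set $\mathcal C$ fails to be forward invariant under $\kappa_\sigma$ for all sufficiently small $\sigma$.*

The remaining range $k<n$ lies below the threshold (8).

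*Proof.* For part 1, Lemma 1 with $j=2$ shows that $c$ is almost surely injective on $\Sigma$. Given $r>0$, compactness gives $\eta>0$ such that points of $\Sigma$ at distance at least $r$ have readings at distance at least $\eta$. The points with readings within $\eta/2$ of $c(x)$ have mass bounded below, uniformly in $x\in\Sigma$. Hence the weights in (13) at $y=c(x)$ concentrate within distance $r$ of $x$, uniformly as $\sigma\to0$. So $\kappa_\sigma\circ c\to\pi$ uniformly on $\Sigma$, and (1) follows.

For part 2, we first find $x_1,x_2\in\Sigma$ with
$$\dot h(x_1,\pi(x_2))<0. \tag{14}$$
Take any $x_2$. If a strong conflict exists, one of its points serves as $x_1$. If $a=0$ on $\Sigma$, then $\pi(x_2)\ne0$, and some point of a conflict satisfies $\nu^\top\pi(x_2)\le0$. Regularity lets us move that point to make the inequality strict. In both cases $x_1\ne x_2$, because the expert is safe.

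By continuity, there is $t_0>0$ such that
$$\dot h\big(x,\ t\pi(x)+(1-t)\pi(x')\big)<0 \tag{15}$$
for $(x,x')$ near $(x_1,x_2)$ and $0\le t\le t_0$.

Let $T_i$ be the tangent space of $\Sigma$ at $x_i$. Since $n\le k\le2n-2$, we can choose matrices $A_i$ that are injective on $T_i$ and satisfy $A_1T_1+A_2T_2=\mathbb R^k$. Let $J_i$ be the $(n-1)$-dimensional Jacobian of $A_i$ on $T_i$. Scale $A_1$ up until
$$\mu(x_1)/J_1<t_0\,\mu(x_2)/J_2. \tag{16}$$
Choose a family $\xi$ of pairs through $(x_1,x_2)$, with $k$ parameters, such that $A_2D_2-A_1D_1$ is invertible. Both $D_i$ are nonzero because $k>n-1$.

By Lemma 3, with probability tending to one, $c$ aliases a pair $(x,x')$ of this family as close to $(x_1,x_2)$ as we require, with $\ell Dc$ close to $A_1$ at $x$ and to $A_2$ at $x'$. In particular, $c|_\Sigma$ is an immersion at both points. The triples formed by a pair of $\xi$ and a third point of $\Sigma$ have dimension at most $k+n-1<2k$. By Lemma 1, almost surely no third point has the same reading.

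Laplace's method in (13) now gives
$$\lim_{\sigma\to0}\kappa_\sigma(c(x))=t\pi(x)+(1-t)\pi(x'),\qquad \frac t{1-t}=\frac{\mu(x)/J(x)}{\mu(x')/J(x')},$$
where $J$ is the Jacobian of $c|_\Sigma$. The powers of $\ell$ cancel in the ratio, so (16) gives $t<t_0$. By (15), $\dot h(x,\kappa_\sigma(c(x)))<0$ for all small $\sigma$. ∎

## V. Examples

In this section we evaluate the threshold for the pendulum of [1] and for a circular version of its race track. We then show that every value of $q$ occurs.

### A. Linear Systems and the Inverted Pendulum

Let $f$ be odd, let $g$ be constant of rank $m$, and let $h=1-x^\top Px$ be a strict CBF with $P\succ0$. This barrier is regular. If the drift points outward at some $x\in\Sigma$, then $a(-x)=a(x)<0$ and $b(-x)=-b(x)$. So $\{x,-x\}$ is a strong conflict, and
$$k^*=2n-m .$$
This covers linear systems whose safe ellipsoid is not invariant under zero input. For $d$ double integrators, safety needs $3d$ generic channels, while least-squares cloning needs $4d-1$.

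It also covers the pendulum of [1]. Its drift $(\dot\theta,\sin\theta)$ is odd, and its uncontrolled motion leaves the safe ellipse. Hence $k^*=3$.

### B. Race Car

Consider the unicycle of [1], with forward and angular velocities as inputs, on a circular track. We identify its state space $\mathbb R^2\times S^1$ with an open solid torus in $\mathbb R^3$; only a neighborhood of $\mathcal C$ matters. Let $r$ be the distance to the center of the track, and let $\psi$ be the heading relative to the outward radius. For radii $\rho_1>\rho_2>0$, the two barriers are
$$h_1=\rho_1^2-r^2-\delta\cos\psi,\qquad h_2=r^2-\rho_2^2+\delta\cos\psi .$$
Their sum is a positive constant, so $h=h_1h_2$ defines the safe set. We have
$$L_gh_2=-L_gh_1=\Big(2r\cos\psi+\frac{\delta\sin^2\psi}{r},\ -\delta\sin\psi\Big).$$
Divide the second entry by $\delta$. For small $\delta>0$, the resulting curve on $\{h_i=0\}$ is $C^1$-close to the ellipse $(2\rho_i\cos\psi,-\sin\psi)$. Hence $\nu$ is a submersion onto $S^1$. There is no drift, so two states with opposite values of $\nu$ form a conflict, and $k^*=4$.

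With four random channels, a strictly safe controller therefore exists almost surely, and Theorem 3 certifies it by uniform-error cloning. With the same four channels and a short correlation length, the small-noise least-squares clone of a fixed expert has, with high probability, a trajectory that leaves the safe set.

### C. Conflicts of Higher Order

Let $m\le n$ and $2\le q\le m+1$. Take $h=(1-|x|^2)/2$, $g=[I_m\ \ 0]^\top$, and $f=-\alpha(x)x$, so that $a=\alpha$ on $\Sigma$. Let $\nu_1,\dots,\nu_q\in\mathbb R^m$ be the unit vertices of a regular simplex centered at the origin, and put $p_i=(-\nu_i,0)$. Choose a smooth $\alpha\ge-1$ that equals $-1$ at each $p_i$ and equals $2q$ on $\Sigma$ outside small disjoint caps around these points.

By (3), the points $p_1,\dots,p_q$ form a strong conflict. Any $q-1$ boundary points miss some cap, say the $i$-th. The input $u=-2(q-1)\nu_i$ satisfies $b(p_l)^\top u=2$ for $l\ne i$ and $|u|<2q$. It is therefore strictly safe everywhere outside the $i$-th cap, provided the caps are small. The smallest conflict has size $q$, so every case of (8) occurs.
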